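# Polynomial-size formulations of the odd cycle inequalities can require almost quadratically many variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polynomial-size formulations of the odd cycle polytope due to Yannakakis, to Lovász and Schrijver, and to de Vries and Perscheid use $\Theta(n^2)$ variables for a graph with $n$ vertices. We prove that, in the worst case, this is optimal up to logarithmic factors. For every fixed polynomial bound on the number of inequalities, there are graphs of maximum degree three for which each linear stable set relaxation implying the odd cycle inequalities needs $\Omega(n^2/\log^2 n)$ variables. For graphs of bounded degree, $O(n^2/\log n)$ variables suffice at polynomial size. We also give graphs of maximum degree three for which every such relaxation with $n^{2-\varepsilon}$ variables, linear or semidefinite, has size at least $2^{n^{\varepsilon/9}}$, for fixed $\varepsilon>0$ and large $n$. For the cycle inequalities of the cut polytope, the worst-case number of variables in polynomial-size linear formulations is $\Theta(n^2)$, even for graphs with $O(n^{1+\varepsilon})$ edges.

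*Keywords:* Stable set, Odd cycle inequalities, Extended formulation, Number of variables, Semidefinite programming

## 1. Introduction

For a simple graph $G=(V,E)$ with $n$ vertices and $m$ edges, let $\mathrm{STAB}(G)$ denote the convex hull of the incidence vectors of its stable sets. Its points satisfy

$$x_v\ge 0\qquad \forall v\in V, \tag{1}$$

$$x_u+x_v\le 1\qquad \forall uv\in E, \tag{2}$$

$$\sum_{v\in C}x_v\le \frac{|C|-1}{2}\qquad \forall \text{ odd cycles } C. \tag{3}$$

These inequalities define the *odd cycle polytope* $P^{OC}(G)$.

The family (3) may be exponentially large, but additional variables allow a short description. Yannakakis [14] gave one based on shortest walks. Lovász and Schrijver [9] obtained $P^{OC}(G)$ by one round of their lift-and-project operator. De Vries and Perscheid [6] reduced Yannakakis' formulation to $2n^2$ variables and $4mn+2n$ inequalities. All three constructions square the dimension, even when $G$ is sparse. We ask whether this can be avoided by accepting more inequalities, a different relaxation, or semidefinite constraints.

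A *formulation with $d$ variables and size $N$* is a set $Q\subseteq\mathbb R^d$ together with an affine map $\pi$ to the original space. In a *linear* formulation, $Q$ is given by $N$ linear inequalities. In a *semidefinite* formulation, it is given by $M(z)\succeq0$, where $M$ is an affine map to the symmetric $N\times N$ matrices. This includes the linear case. Linear equations are allowed and are not counted. The formulation *enforces the odd cycle inequalities of $G$* if

$$\mathrm{STAB}(G)\subseteq\pi(Q)\subseteq P^{OC}(G).$$

This covers the extended formulations of $P^{OC}(G)$ and of all stronger relaxations. We make no assumption on symmetry, sparsity or coefficients.

In Section 4 we prove two lower bounds for such formulations, both on explicit graphs of maximum degree three.

* For every fixed $\rho$, there are graphs for which linear formulations of size at most $n^\rho$ need $\Omega(n^2/\log^2n)$ variables (Theorem 4.4).
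* There is one sequence of graphs for which all semidefinite formulations satisfy $d=\Omega\big(n^2/(\log n\cdot\log N)^8\big)$ (Theorem 4.6).

For bounded degree and sufficiently large $\rho$, the first bound is optimal up to a factor $O(\log n)$ (Theorem 4.2). Section 5 treats linear formulations for the maximum cut problem, where the bounds match up to a constant factor.

Most lower bounds for extended formulations concern the size. Examples are the exponential bounds of Fiorini et al. [7] and the polynomial bound of Pelleriti and Pokutta [12] for spanning trees. They do not tell how many variables are needed once the size is allowed to be a large polynomial. The closest earlier result that we know is due to Conforti, Di Summa and Faenza [5]. They show that polynomial-size formulations for the convex hull of two polytopes can require a number of additional variables that is linear in the dimension. For $P^{OC}(G)$ we know of no earlier superlinear bound on the number of variables.

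Our proofs use several known ideas. Averaging over the coordinates outside a randomly placed small instance follows Chan et al. [4] and Lee et al. [8]. A maximum-volume choice was used for normalization by Rothvoß [13]. The last step for semidefinite formulations is a decoding argument of the kind used for quantum random access codes, see Nayak [10]. Logarithms are to base 2, except for $\ln$.

## 2. Odd cycles and signed cycles

Give each edge $uv$ of $G$ the weight $w_{uv}=1-x_u-x_v$. Then (2) says that the weights are nonnegative, and (3) says that every odd cycle has weight at least 1, cf. [6, Section 2]. We translate this condition into a statement about colourings of an auxiliary graph.

A *colouring* of a graph $H$ is any vector $\sigma\in\{\pm1\}^{V(H)}$. A *signed cycle* $(C,\chi)$ is a cycle of $H$ with edge signs $\chi_e\in\{\pm1\}$ whose product is $-1$. The colouring *violates* an edge $uv$ of $C$ if $\sigma_u\sigma_v\ne\chi_{uv}$. The number of violated edges is odd, so the *slack*

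$$s_{C,\chi}(\sigma):=\#\{\text{violated edges of }C\}-1$$

is nonnegative. It is zero for some $\sigma$.

**Definition 2.1.** *A formulation $Q$ represents $H$ if there are points $z(\sigma)=z(-\sigma)\in Q$ with the following property. For each signed cycle there is an affine function $\varphi$, nonnegative on $Q$, with $\varphi(z(\sigma))=s_{C,\chi}(\sigma)$ for all $\sigma$.*

**Lemma 2.2.** *For every graph $H$ without isolated vertices there is a graph $G(H)$ with $10|E(H)|$ vertices and maximum degree at most three such that the following holds. If $G(H)$ is a union of components of $G$, then every formulation that enforces the odd cycle inequalities of $G$ represents $H$.*

*Proof.* Replace each vertex $v$ of $H$ by a path with $4\deg(v)$ vertices, labelled alternately $+1$ and $-1$. Orient the edges of $H$ arbitrarily. For each edge $(u,v)$ and each $t\in\{\pm1\}$, add a *connector* vertex. Join it to a vertex labelled $+1$ on the path of $u$ and to a vertex labelled $t$ on the path of $v$. Use each path vertex at most once. This defines $G(H)$.

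For a colouring $\sigma$, take the vertices labelled $\sigma_v$ on the path of each $v$, and then all connectors with no chosen neighbour. This gives a stable set $X_\sigma$. At its incidence vector, all path edges have weight 0. The two edges at the connector for $(u,v)$ and $t$ have total weight 0 if $\sigma_u\sigma_v=t$, and total weight 1 otherwise.

A signed cycle $(C,\chi)$ yields a cycle $C'$ of $G(H)$ through the connectors with $t=\chi_e$. Its subpath at a vertex of $C$ has odd length exactly when the two end labels differ. The product of all end labels is $\prod_e\chi_e=-1$, so $C'$ is odd. Its weight at $X_\sigma$ is $s_{C,\chi}(\sigma)+1$.

Let $\varphi(z)$ be the weight of $C'$ at $\pi(z)$, minus 1. Choose a preimage in $Q$ of each incidence vector, and let $z(\sigma)$ be the midpoint of those for $X_\sigma$ and $X_{-\sigma}$. Since $s_{C,\chi}(\sigma)=s_{C,\chi}(-\sigma)$, these points have the required property. □

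The graphs $H$ that we use are cyclic chains of $T$ butterfly networks, with each vertex replaced by $k$ copies.

**Definition 2.3.** *Let $q\ge2$, $T\ge4$ and $h,k\ge1$ be integers, and put $W:=q^h$ and $L:=hT$. The graph $H(q,h,T,k)$ has a cloud of $k$ vertices for each pair $(i,a)\in\mathbb Z_L\times\mathbb Z_q^h$. We call $i$ the layer of the cloud and number the coordinates of $a$ from $0$ to $h-1$. The clouds $(i,a)$ and $(i+1,a')$ are completely joined if $a$ and $a'$ agree outside coordinate $i\bmod h$. There are no other edges.*

This graph has $LWk$ vertices and $LWqk^2$ edges.

A *route* is a sequence $c=(c_1,\dots,c_T)$ in $\mathbb Z_q^h$, with indices taken cyclically. In layer $(j-1)h+t$, where $0\le t<h$, it visits the cloud whose first $t$ coordinates come from $c_{j+1}$ and whose other coordinates come from $c_j$. A *transversal* $R$ contains one vertex of every cloud. The vertices of $R$ in the visited clouds form a cycle $C(c,R)$ of length $L$, which we call a *ring*.

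*Segment $j$* of a route or ring is its part in the layers $(j-1)h,\dots,jh-1$. Its clouds depend only on $c_j$ and $c_{j+1}$. *Joint $j$* of a ring is the edge between segments $j-1$ and $j$.

A *coloured ring* $\gamma$ is a ring with a value $\gamma_v\in\{\pm1\}$ at each of its vertices. A colouring *extends* $\gamma$ if it agrees with these values. For $S\subseteq\{1,\dots,T\}$, we obtain $\gamma^S$ by negating the values on the segments in $S$. Independent uniform choices of $c$, $R$ and $\sigma$ give a uniform coloured ring. All random choices below are uniform.

## 3. An averaging lemma

Let a formulation with $d$ variables represent $H(q,h,T,k)$. The space

$$\mathcal V:=\{\sigma\mapsto\varphi(z(\sigma)) : \varphi\text{ affine}\}$$

has dimension at most $d+1$. Throughout, we write

$$\eta:=\frac{8\sqrt{d+1}}{W}.$$

For a function $f$ on colourings, let $\bar f(\gamma)$ be its mean over the extensions of $\gamma$. Two sets $S,S'\subseteq\{1,\dots,T\}$ are *separated* if they are disjoint and no element of $S$ is cyclically adjacent to an element of $S'$. For such sets, put

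$$\Delta f(\gamma):=\bar f(\gamma)-\bar f(\gamma^S)-\bar f(\gamma^{S'})+\bar f(\gamma^{S\cup S'}).$$

We show that if $d$ is much smaller than $W^2$, then negating two separated parts of a random ring has an almost additive effect. This holds even when the function is chosen after the ring.

We use the hypercontractive inequality [11, Chapter 9]. For a real function $f$ on a discrete cube with the uniform probability measure and Fourier coefficients $\hat f(J)$,

$$\sum_J(p-1)^{|J|}\hat f(J)^2\le\|f\|_p^2\qquad(1\le p\le2). \tag{4}$$

**Lemma 3.1.** *Fix separated sets $S,S'$. For each coloured ring $\gamma$, let $f_\gamma\in\mathcal V$ satisfy $\|f_\gamma\|_{1+1/k}\le2$ on each of the four cubes formed by the extensions of $\gamma$, $\gamma^S$, $\gamma^{S'}$ and $\gamma^{S\cup S'}$. Then*

$$\mathbb E_\gamma|\Delta f_\gamma(\gamma)|\le\eta.$$

*Proof.* Fix $c$, $R$ and $\sigma$ for the moment. For $g\in\mathbb Z_q^h$, let $c+g$ be the route with $g$ added to every entry. These $W$ routes partition the clouds. For $\alpha,\beta\in\{\pm1\}^{\mathbb Z_q^h}$, define $\sigma^{\alpha,\beta}$ as follows. For every $g$, multiply $\sigma$ by $\alpha_g$ on the clouds of $c+g$ in the segments $S$, and by $\beta_g$ on its clouds in the segments $S'$.

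Let $f_R(\sigma)$ be the mean of $f$ over the colourings that agree with $\sigma$ on $R$. Associate with $f\in\mathcal V$ the $W\times W$ array

$$Y_f(g,g'):=\mathbb E_{\alpha,\beta}\big[\alpha_g\beta_{g'}f_R(\sigma^{\alpha,\beta})\big].$$

These arrays form a space of dimension at most $d+1$. Let $\omega(g,g')$ be the diagonal entries of the orthogonal projector onto this space. Their sum is at most $d+1$. The functions $\alpha_g\beta_{g'}$ are orthonormal, so the Cauchy–Schwarz and Bessel inequalities give, for every $f\in\mathcal V$,

$$Y_f(g,g')^2\le\omega(g,g')\,\|Y_f\|_2^2\le\omega(g,g')\,\mathbb E_{\alpha,\beta}f_R(\sigma^{\alpha,\beta})^2. \tag{5}$$

Here $\|Y_f\|_2^2$ is the sum of the squared entries.

Now choose $c,R,\sigma,g,g'$ independently at random. Then $\mathbb E\,\omega(g,g')\le(d+1)/W^2$. Form a route $c'$ from $c$ by adding $g$ to the entries indexed by $S\cup(S+1)$ and $g'$ to those indexed by $S'\cup(S'+1)$. These index sets are disjoint because $S$ and $S'$ are separated. Thus $c'$ follows $c+g$ on the segments $S$ and follows $c+g'$ on the segments $S'$. Let $\gamma$ be the ring $C(c',R)$ coloured by $\sigma$. It is uniformly distributed. Put $f:=f_\gamma$.

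Condition on $\gamma,g,g'$. Then $c$ is fixed, $R$ is uniform among the transversals containing the ring, and $\sigma$ is an independent uniform extension of $\gamma$. For fixed $\alpha,\beta$, the colouring $\sigma^{\alpha,\beta}$ is a uniform extension of one of the four coloured rings in the statement, selected by $(\alpha_g,\beta_{g'})$. Hence the conditional mean of $Y_f(g,g')$ is $\Delta f(\gamma)/4$.

A set $J$ of vertices outside the ring lies in $R$ with probability at most $k^{-|J|}$. On each of the four cubes, (4) therefore bounds the mean of $f_R^2$ by

$$\sum_J\Pr[J\subseteq R]\,\hat f(J)^2\le\|f\|_{1+1/k}^2\le4.$$

Removing the conditioning and using (5) and Cauchy–Schwarz, we obtain

$$\mathbb E|\Delta f_\gamma(\gamma)|\le4\,\mathbb E|Y_{f_\gamma}(g,g')|\le4\cdot\frac{\sqrt{d+1}}W\cdot2=\eta.\qquad\square$$

## 4. The number of variables in odd cycle formulations

We first show how many variables can be saved by allowing more inequalities. We then prove the lower bounds for linear and for semidefinite formulations.

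### 4.1. Formulations with fewer variables

We split cycles along chords, as in Barahona's formulation for cuts [1], but provide only some of the chords. Let $\mathcal P$ be a set of vertex pairs of $G$. For each $\{u,v\}\in\mathcal P$, introduce a variable $y_{uv}$ and two new parallel edges. One is *even* and has weight $y_{uv}$. The other is *odd* and has weight $1-y_{uv}$. The original edges are odd and keep the weights $1-x_u-x_v$. A walk or cycle in the resulting multigraph $G^+$ is odd if it uses an odd number of odd edges.

For a family $\mathcal Z$ of odd cycles of $G^+$, consider (1), (2) and

$$0\le y_{uv}\le1\quad\forall\{u,v\}\in\mathcal P,\qquad w(Z)\ge1\quad\forall Z\in\mathcal Z. \tag{6}$$

**Lemma 4.1.** *For every $x\in P^{OC}(G)$ there is a vector $y$ satisfying (6).*

*Proof.* Add the pairs one at a time, keeping all weights nonnegative and all odd cycles of weight at least 1. For the next pair $\{u,v\}$, let $e$ and $o$ be the least weights of an even and an odd $u$-$v$-walk, possibly infinite. Every odd closed walk contains an odd cycle, so $e+o\ge1$. Put $y_{uv}:=\min\{1,e\}$. A new odd cycle either consists of the two new edges and has weight 1, or has weight at least $\min\{y_{uv}+o,\,1-y_{uv}+e\}\ge1$. □

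**Theorem 4.2.** *The polytope $P^{OC}(G)$ has the following linear extended formulations.*

*(a) For every integer $b\ge1$, one with at most $n+n^2/(2b)$ variables and size $n^{O(b)}$.*

*(b) If $G$ has maximum degree at most $D\ge2$ and $\ell$ is a positive integer with $D^\ell\ge n$, one with at most $n+\lceil3n^2\ln(D)/\ell\rceil$ variables and size $D^{O(\ell)}$.*

*Proof.* Suppose that two nonconsecutive vertices of an odd cycle $Z$ form a pair in $\mathcal P$. They divide $Z$ into an even and an odd path. Closing the even path with the odd new edge and the odd path with the even new edge gives shorter odd cycles $Z_1,Z_2$ with

$$w(Z)-1=(w(Z_1)-1)+(w(Z_2)-1). \tag{7}$$

By Lemma 4.1, it suffices to choose $\mathcal P$ and $\mathcal Z$ so that (6) and (7) imply (3).

(a) Partition $V$ into at most $b$ blocks of size at most $\lceil n/b\rceil$. Let $\mathcal P$ consist of the pairs within blocks, so that $|\mathcal P|\le n^2/(2b)$. Let $\mathcal Z$ consist of the odd cycles with at most $2b+1$ vertices. A longer cycle has $b+1$ pairwise nonconsecutive vertices, and two of them share a block. Induction with (7) proves the claim.

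(b) There are at most $D^{4\ell}$ pairs of disjoint $\ell$-vertex paths in $G$. Draw $\lceil3n^2\ln(D)/\ell\rceil$ vertex pairs independently. The probability that none of them links two given such paths is at most $D^{-6\ell}$. Hence some outcome $\mathcal P$ links every two. Let $\mathcal Z$ consist of the odd cycles with at most $2\ell+1$ vertices and at most two new edges. There are $D^{O(\ell)}$ of them.

We show by induction that every odd cycle $v_1,\dots,v_r$ with at most one new edge has weight at least 1. Assume $r\ge2\ell+2$, and let the new edge, if present, be $v_rv_1$. Some pair in $\mathcal P$ links $v_2,\dots,v_{\ell+1}$ with $v_{r-\ell+1},\dots,v_r$. Split the cycle at this pair. The part containing $v_1$ belongs to $\mathcal Z$. The other part is shorter and has one new edge, so (7) applies. □

### 4.2. Linear formulations

The proof has two parts. By Lemma 3.1, a typical ring has one inequality of the formulation that reacts to the negation of each of $k$ segments. We then show that a single inequality can do this for only few rings.

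**Lemma 4.3.** *Let $k\ge2$ and $T=2k+1$. If a linear formulation of size $N$ represents $H(q,h,T,k)$ and $\eta\le1/(4k)$, then*

$$2N\ge\Big(\frac{W}{h\,2^L}\Big)^{k/2}.$$

*Proof.* Let $r_i(\sigma)\ge0$ be the slack of the $i$-th inequality at $z(\sigma)$. Then $r_i\in\mathcal V$. For a coloured ring $\gamma$, give each of its edges $uv$ the sign $\gamma_u\gamma_v$, and then negate the sign of joint 1. Let $s_\gamma$ be the slack of this signed cycle. It vanishes on the extensions of $\gamma$. Thus the corresponding affine function has minimum 0 on $Q$, and linear programming duality gives

$$s_\gamma(\sigma)=\sum_{i=1}^N\lambda_i(\gamma)\,r_i(\sigma),\qquad\lambda_i(\gamma)\ge0. \tag{8}$$

*Step 1: one inequality for many segments.* For an interval $[a,b]$ of segments, define the nonnegative vector

$$p[a,b]:=\big(\lambda_i(\gamma)\,\bar r_i(\gamma^{[a,b]})\big)_{i=1}^N.$$

If $2\le a\le b<T$, the extensions of $\gamma^{[a,b]}$ violate exactly the joints $1$, $a$ and $b+1$. Their slack is 2, so $\|p[a,b]\|_1=2$. If the interval contains exactly one of $1$ and $T$, their slack is 0, so $p[a,b]=0$.

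Fix $a\in\{4,6,\dots,2k\}$. We apply Lemma 3.1 twice, with the following data.

| Base ring | $S$ | $S'$ | The four intervals |
|---|---|---|---|
| $\gamma^{[1,2]}$ | $[3,a]$ | $\{1\}$ | $[1,2],\ [1,a],\ [2,2],\ [2,a]$ |
| $\gamma^{[a,T]}$ | $[2,a-1]$ | $[a+1,T]$ | $[a,T],\ [2,T],\ [a,a],\ [2,a]$ |

In both cases the sets are separated, and the base ring is uniform and determines $\gamma$. The vectors for the first two intervals vanish. Take $f=\sum_i\pm\lambda_i(\gamma)r_i$, with signs chosen so that $\Delta f$ is the $\ell_1$-distance of the other two vectors. On the four cubes we have $|f|\le s_\gamma\le2$. The lemma and the triangle inequality give

$$\mathbb E\,\|p[a,a]-p[2,2]\|_1\le2\eta.$$

From now on, $a$ ranges over $\{2,4,\dots,2k\}$. The sum of these distances has mean at most $2k\eta\le1/2$. It is therefore at most 1 with probability at least $1/2$, and in that case

$$\sum_i\min_a p[a,a]_i\ge2-1=1.$$

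Say that $\gamma$ has *type $i$* if $p[a,a]_i\ge1/N$ for all $a$. We have shown that at least half of all coloured rings have some type.

*Step 2: each type is rare.* Fix $i$. If $\gamma$ has type $i$, then $\lambda_i(\gamma)>0$, and (8) shows that $r_i$ vanishes on all extensions of $\gamma$. Moreover, $\lambda_i(\gamma)r_i\le2$ on the extensions of $\gamma^{\{a\}}$. Hence $r_i$ is positive on at least a fraction $\delta:=1/(2N)$ of them.

Fix an order of the coloured rings. Let $\psi(R,\sigma)$ be the first coloured ring of type $i$ that lies in $R$ and is extended by $\sigma$, if there is one. It depends on $\sigma$ only through the values on $R$. Define

$$\nu_a(c,R):=\Pr_\sigma\big[\psi(R,\sigma)\text{ exists and meets segment }a\text{ of }C(c,R)\big].$$

In each layer, a random route visits a uniform cloud. Thus $\mathbb E_c\,\nu_a(c,R)\le h/W$. For fixed $R$, the numbers $\nu_a$ depend on the disjoint pairs $(c_a,c_{a+1})$ and are independent. Consequently,

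$$\mathbb E_{c,R}\prod_a\nu_a(c,R)\le(h/W)^k. \tag{9}$$

Now fix $\gamma$ of type $i$, with route $c$, and fix $a$. Call an extension $\sigma$ of $\gamma$ a *witness* if $r_i$ becomes positive when $\sigma$ is negated on segment $a$ of the ring. At least a fraction $\delta$ of the extensions are witnesses.

Let $\sigma$ be a witness and let $R$ contain the ring. Then $\psi(R,\sigma)$ exists, since $\gamma$ is a candidate. It must meet segment $a$. Otherwise the modified colouring would still extend $\psi(R,\sigma)$, and $r_i$ would vanish on it. So every witness belongs to the event defining $\nu_a(c,R)$.

Construct transversals $R_1,\dots,R_k$ that all contain the ring, distributing the $k$ vertices of every other cloud among them by a random bijection. Conditional on $\sigma$ extending $\gamma$, the events defining $\nu_a(c,R_1),\dots,\nu_a(c,R_k)$ are independent. All of them contain the witnesses, so the product of their conditional probabilities is at least $\delta$. The condition has probability $2^{-L}$, and hence

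$$\prod_{t=1}^k\nu_a(c,R_t)\ge\delta\,2^{-kL}.$$

Each $R_t$ is uniform among the transversals containing the ring. Taking logarithms gives $\mathbb E[\log\nu_a\mid\gamma]\ge(\log\delta)/k-L$. Summing over the $k$ values of $a$ and applying Jensen's inequality, we get

$$\mathbb E\Big[\prod_a\nu_a\;\Big|\;\gamma\Big]\ge\delta\,2^{-kL}.$$

By (9), type $i$ has probability at most $2N(h2^L/W)^k$. Summing over $i$ and using Step 1 yields $1/2\le2N^2(h2^L/W)^k$. □

**Theorem 4.4.** *For every $\rho\ge1$ there is $c_\rho>0$ with the following property. For all sufficiently large $n$, there is a graph with $n$ vertices and maximum degree at most three for which every linear formulation of size at most $n^\rho$ that enforces the odd cycle inequalities has at least $c_\rho n^2/\log^2n$ variables.*

*Proof.* Put $k:=\lceil16(\rho+1)\rceil$, $T:=2k+1$ and $q:=4^T$. Let $h$ be maximal with $10LWqk^2\le n$. Then $W=\Theta(n/\log n)$, with constants depending on $\rho$. Add isolated vertices to $G(H(q,h,T,k))$ to reach $n$ vertices. By Lemma 2.2, every formulation in question represents $H(q,h,T,k)$.

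We have $2^L=\sqrt W$ and, for large $n$, also $h\le W^{1/4}$ and $W\ge\sqrt n$. If $\eta\le1/(4k)$, then Lemma 4.3 gives $2N\ge W^{k/8}\ge n^{\rho+1}$, a contradiction. Therefore $d+1>(W/(32k))^2$. □

### 4.3. Semidefinite formulations

A matrix inequality has no individual rows that we could count as above. Instead, we show that the matrix is close to an affine function of the signs at the joints. A vector near its kernel then determines the signs of the cycle, and this forces the order of the matrix to be exponential in $T$.

**Lemma 4.5.** *There is an absolute constant $c_0>0$ with the following property. Let $T\ge6$ be even and $2^k\ge W^2L$. If a semidefinite formulation of size $N$ represents $H(q,h,T,k)$ and $\eta\le c_0/T^3$, then $N\ge2^{T-4}$.*

*Proof.* We write $\|\cdot\|$ for the Euclidean norm of vectors and the operator norm of matrices. All constants in $O(\cdot)$ are absolute.

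*Step 1: normalization.* Restrict the formulation to the affine hull $\mathcal A$ of the points $z(\sigma)$. Among these points, choose the vertices $z_t$ of a simplex of maximum volume in $\mathcal A$. There are at most $d+1$ of them. By Cramer's rule, every $z(\sigma)$ is an affine combination of them with coefficients in $[-1,1]$.

The kernel of $\sum_tM(z_t)$ lies in the kernel of $M(z)$ for every $z\in\mathcal A$. After removing it and applying a congruence, we may assume $\sum_tM(z_t)=I$. The order of $M$ does not increase. Writing $M(\sigma):=M(z(\sigma))$, we have $0\preceq M(\sigma)\preceq I$.

The barycentre of the simplex is strictly feasible. The affine function belonging to a signed ring has minimum 0. Semidefinite duality thus gives $\Lambda\succeq0$ with

$$\operatorname{Tr}(\Lambda M(\sigma))=s_{C,\chi}(\sigma)\quad\forall\sigma,\qquad\operatorname{Tr}\Lambda\le(d+1)L. \tag{10}$$

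The trace bound follows by summing over the points $z_t$.

*Step 2: relative additivity.* Put $\kappa:=2^{-k}$ and $F(\gamma):=\bar M(\gamma)+\kappa I$. For separated sets $S,S'$, let

$$\Sigma:=F(\gamma)+F(\gamma^S)+F(\gamma^{S'})+F(\gamma^{S\cup S'}).$$

Let $\theta$ be the least number with $-\theta\Sigma\preceq\Delta M(\gamma)\preceq\theta\Sigma$. We claim that

$$\mathbb E_\gamma\,\theta\le\eta. \tag{11}$$

Choose $v$ with $v^\top\Sigma v=1$ and $|v^\top\Delta M(\gamma)v|=\theta$. The function $f(\sigma)=v^\top M(\sigma)v$ belongs to $\mathcal V$ and satisfies $0\le f\le\|v\|^2\le2^k$. On each of the four cubes its mean is at most 1, so the mean of $f^{1+1/k}$ is at most 2. Lemma 3.1 gives (11).

*Step 3: a common scale.* For $\xi\in\{\pm1\}^T$, let $\gamma^\xi$ arise from $\gamma$ by negating the segments with $\xi_j=-1$. Let $\xi^S$ arise from $\xi$ by negating the entries in $S$. Since $z(\sigma)=z(-\sigma)$, the matrix $F(\gamma^\xi)$ is an even function of $\xi$. With $O$ the set of odd indices, define

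$$B:=F(\gamma)+F(\gamma^O),\qquad\tilde F(\xi):=B^{-1/2}F(\gamma^\xi)B^{-1/2},\qquad K(\xi):=\tilde F(\xi)+\tilde F(\xi^O).$$

Then $K(\mathbf 1)=I$.

For $S\subseteq O$, the sets $S$ and $O\setminus S$ are separated. Step 2, applied to these sets at $\gamma^\xi$, gives

$$\pm\big(K(\xi)-K(\xi^S)\big)\preceq\theta\,\big(K(\xi)+K(\xi^S)\big).$$

The same holds for sets of even indices, because replacing $O$ by its complement does not change $K$. We can pass from $\mathbf 1$ to any $\xi$ in two such steps. Let $\theta'$ be the sum of their two values of $\theta$, so that $\mathbb E\,\theta'\le2\eta$. If $\theta'\le1/3$, the eigenvalues of $K(\xi)$ lie between $(1-\theta')/(1+\theta')$ and its reciprocal. Hence $\min\{1,\|K(\xi)-I\|\}\le3\theta'$ in all cases. For independent random $\gamma$ and $\xi$, we obtain

$$\mathbb E\min\{1,\|K(\xi)-I\|\}\le6\eta. \tag{12}$$

Call $\xi$ *wild* if $\|K(\xi)-I\|>1$. This has probability at most $6\eta$ and is invariant under $\xi\mapsto-\xi$ and $\xi\mapsto\xi^O$. Put $\Phi(\xi):=I/2$ for wild $\xi$, and $\Phi(\xi):=\tilde F(\xi)$ otherwise. Then $\Phi$ is even and $0\preceq\Phi\preceq2I$. By (12), the matrix $A_0:=\mathbb E_\xi\Phi(\xi)$ satisfies

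$$\mathbb E_\gamma\|A_0-I/2\|\le3\eta. \tag{13}$$

For separated sets $S,S'$, we also have

$$\mathbb E\,\|\Phi(\xi)-\Phi(\xi^S)-\Phi(\xi^{S'})+\Phi(\xi^{S\cup S'})\|=O(\eta). \tag{14}$$

Indeed, this norm is at most $8\theta$ if none of the four points is wild, and it is always at most 4.

*Step 4: an affine approximation.* Let $A_j$ be the Fourier coefficient of $\Phi$ at the monomial $\xi_{j-1}\xi_j$. Define

$$A(t):=A_0+\sum_{j=1}^Tt_jA_j,\qquad\partial\xi:=(\xi_{j-1}\xi_j)_{j=1}^T.$$

The matrices $A_j$ depend only on $\gamma$. Let $\mathsf E_J$ denote averaging over the coordinates in $J$, and let $J_j$ be the set of indices greater than $j$ that are not cyclically adjacent to $j$. Then

$$\Phi(\xi)-A(\partial\xi)=\sum_{j=1}^T\mathsf E_{[1,j-1]}\,(1-\mathsf E_{\{j\}})(1-\mathsf E_{J_j})\,\Phi(\xi). \tag{15}$$

To see this, note that the $j$-th term keeps exactly the monomials whose index set has minimum $j$ and meets $J_j$. Only sets of even size occur in $\Phi$. A nonempty set of even size is kept by no term precisely when it is a cyclically adjacent pair.

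The matrix $(1-\mathsf E_{\{j\}})(1-\mathsf E_{J_j})\Phi(\xi)$ is half the mean of the differences in (14) with $S=\{j\}$ and random $S'\subseteq J_j$. Averaging does not increase the mean norm, so (15) gives

$$\mathbb E\,\|\Phi(\xi)-A(\partial\xi)\|=O(T\eta). \tag{16}$$

*Step 5: an approximate common eigenvector.* Independently of $\gamma$, choose $\tau\in\{\pm1\}^T$ with product $-1$. Give each edge $uv$ of the ring the sign $\gamma_u\gamma_v$, and multiply the sign of joint $j$ by $\tau_j$. On the extensions of $\gamma^\xi$, this signed cycle has slack

$$\#\{j:(\partial\xi)_j\ne\tau_j\}-1.$$

Let $\Lambda$ be its matrix from (10). The slacks for $\gamma$ and $\gamma^O$ add up to $T-2$, so $\operatorname{Tr}(\Lambda B)\ge1$. Also $\kappa\operatorname{Tr}\Lambda\le(d+1)/W^2\le\eta^2$. Hence some eigenvector $v$ of $\Lambda$ with positive eigenvalue satisfies $\kappa\|v\|^2\le\eta^2v^\top Bv$. Scale it so that $u:=B^{1/2}v$ is a unit vector.

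Let $\tau^j$ be $\tau$ with its $j$-th entry negated. There is a vector $\xi^{(j)}$, unique up to sign, with $\partial\xi^{(j)}=\tau^j$. Up to sign, it is uniformly distributed. Its slack is zero, so (10) implies $\bar M(\gamma^{\xi^{(j)}})v=0$, and therefore $u^\top\tilde F(\xi^{(j)})u\le\eta^2$.

If $\xi^{(j)}$ is not wild, it follows that $\|\Phi(\xi^{(j)})u\|\le\sqrt2\,\eta$. The wild case has probability at most $6\eta$. Together with (16), this yields

$$\mathbb E\,\|A(\tau^j)u\|=O(T\eta)\qquad\text{for every }j.$$

Since $A$ is affine,

$$\tau_jA_j+\frac{A_0}{T-2}=\frac1{2(T-2)}\sum_{l=1}^TA(\tau^l)-\frac12A(\tau^j).$$

Using (13), we conclude that

$$\mathbb E\,\Big\|\tau_jA_ju+\frac{u}{2(T-2)}\Big\|=O(T\eta). \tag{17}$$

*Step 6: counting sign vectors.* Let $\Pi_j^{+1}$ be the orthogonal projector onto the span of the eigenvectors of $A_j$ with negative eigenvalues, and put $\Pi_j^{-1}:=I-\Pi_j^{+1}$. The superscripts are labels. The kernel of $\Pi_j^{\tau_j}$ is invariant under $\tau_jA_j$, which is positive semidefinite on it. Thus $\|u-\Pi_j^{\tau_j}u\|$ is at most $2(T-2)$ times the norm in (17).

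For $\Pi^\tau:=\Pi_T^{\tau_T}\cdots\Pi_1^{\tau_1}$, telescoping gives

$$\mathbb E\,\|u-\Pi^\tau u\|\le\sum_{j=1}^T\mathbb E\,\|u-\Pi_j^{\tau_j}u\|=O(T^3\eta).$$

Choose $c_0$ so that this is at most $1/4$. Then there is a coloured ring $\gamma$ for which at least half of the $2^{T-1}$ vectors $\tau$ satisfy $\|\Pi^\tau u\|\ge1/2$. For each of them, the Frobenius norm satisfies $\|\Pi^\tau\|_F^2\ge1/4$. On the other hand, summing successively over $\tau_T,\dots,\tau_1$ shows that

$$\sum_{\tau\in\{\pm1\}^T}\|\Pi^\tau\|_F^2=\operatorname{Tr}I\le N.$$

Hence $N\ge2^{T-4}$. □

**Theorem 4.6.** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $n$, there is a graph $G_n$ with $n$ vertices and maximum degree at most three such that every linear or semidefinite formulation with $d$ variables and size $N\ge2$ that enforces its odd cycle inequalities satisfies*

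$$d\ge\frac{c\,n^2}{(\log n\cdot\log N)^8}.$$

*In particular, for fixed $\varepsilon>0$ and large $n$, the bound $d\le n^{2-\varepsilon}$ implies $N\ge2^{n^{\varepsilon/9}}$.*

*Proof.* Put $k:=\lceil3\log n\rceil$. For each power of two $T$ with $8\le T\le n^{1/4}$, let $H_T:=H(2,h,T,k)$, where $h$ is maximal with $20LWk^2\le n/\log n$. Then

$$W=\Omega\Big(\frac n{T\log^4n}\Big)\qquad\text{and}\qquad2^k\ge W^2L.$$

The graphs $G(H_T)$ have at most $n$ vertices in total. Let $G_n$ be their disjoint union, filled up with isolated vertices.

Given a formulation, let $T$ be the least power of two with $T\ge\log N+5$. Then $T\ge8$ and $T=O(\log N)$. If $T>n^{1/4}$, the claim follows from $d\ge\dim\mathrm{STAB}(G_n)=n$. Otherwise, the formulation represents $H_T$ by Lemma 2.2. Since $N<2^{T-4}$, Lemma 4.5 gives $\eta>c_0/T^3$. Therefore

$$d+1=\Omega\Big(\frac{W^2}{T^6}\Big)=\Omega\Big(\frac{n^2}{T^8\log^8n}\Big).\qquad\square$$

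### 4.4. Comparison

Table 1 compares Theorems 4.4 and 4.6 with Theorem 4.2(b), applied with $\ell=\lceil\log n\rceil$ and with $\ell=\lceil8n^\varepsilon\rceil$.

Table 1: Worst-case bounds for enforcing the odd cycle inequalities on graphs of maximum degree three. Here $\rho$ is a sufficiently large constant, $0<\varepsilon<1$ is fixed, and $n$ is large.

| Formulation | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| linear, size at most $n^\rho$ | variables | $\Omega(n^2/\log^2n)$ | $O(n^2/\log n)$ |
| semidefinite, size at most $n^\rho$ | variables | $\Omega(n^2/\log^{16}n)$ | $O(n^2/\log n)$ |
| either kind, at most $n^{2-\varepsilon}$ variables | size | $2^{n^{\varepsilon/9}}$ | $2^{O(n^\varepsilon)}$ |

**Remark 4.7.** *By Theorem 4.2(a), the coefficient 2 in the $2n^2$ variables of [6] can be replaced by any positive constant, for all sufficiently large graphs and at polynomial size. By Theorem 4.6, the exponent 2 cannot be lowered for all graphs, even by semidefinite formulations of size $2^{n^{o(1)}}$.*

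## 5. The cycle inequalities of the cut polytope

Let $\mathrm{CUT}(H)$ be the convex hull of the incidence vectors of the cuts of $H$. The polytope $\mathrm{MET}(H)$ consists of the points of $[0,1]^{E(H)}$ that satisfy the cycle inequalities of Barahona and Mahjoub [2], see also [3]:

$$\sum_{e\in C:\,\chi_e=1}x_e+\sum_{e\in C:\,\chi_e=-1}(1-x_e)\ge1\qquad\forall\text{ signed cycles }(C,\chi). \tag{18}$$

Barahona [1] showed that, for a graph with $n$ vertices, $\mathrm{MET}(H)$ has an extended formulation with $\binom n2$ variables and $O(n^3)$ inequalities. In the worst case, this number of variables is optimal up to a constant factor, even when the dimension $|E(H)|$ is much smaller.

**Theorem 5.1.** *Fix $\rho\ge1$ and $\varepsilon>0$. For all sufficiently large $n$, there is a graph $H$ with $n$ vertices and $O(n^{1+\varepsilon})$ edges such that every linear formulation of size at most $n^\rho$ with*

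$$\mathrm{CUT}(H)\subseteq\pi(Q)\subseteq\mathrm{MET}(H)$$

*has $\Omega(n^2)$ variables. The constants depend only on $\rho$ and $\varepsilon$.*

*Proof.* Choose $k$ and $T$ as in Theorem 4.4, put $h:=\lceil1/\varepsilon\rceil$, and let $q$ be maximal with $LWk\le n$. Then $W=\Theta(n)$, and $H(q,h,T,k)$ has $O(n^{1+1/h})$ edges. Add isolated vertices to obtain $H$.

The colourings $\sigma$ and $-\sigma$ define the same cut, and the slack of (18) at this cut is $s_{C,\chi}(\sigma)$. So the formulation represents $H(q,h,T,k)$. Since $h2^L$ is constant, $\eta\le1/(4k)$ would give $N=\Omega(n^{k/2})$ by Lemma 4.3, which contradicts $N\le n^\rho$. Hence $d+1>(W/(32k))^2$. □

## 6. Conclusion

In the worst case, enforcing the odd cycle inequalities at polynomial size requires squaring the dimension, up to logarithmic factors. This holds already for graphs of maximum degree three, for every relaxation at least as strong as $P^{OC}(G)$, and for semidefinite as well as linear constraints.

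Some quantitative gaps remain. For linear formulations of polynomial size, our bounds differ by a factor $O(\log n)$ for bounded degree and by $O(\log^2n)$ for general graphs. With $n^{2-\varepsilon}$ variables, the worst-case size is $2^{n^{\Theta(\varepsilon)}}$, and we have not determined the constant in the exponent.

## References

[1] Barahona, F., 1993. On cuts and matchings in planar graphs. *Mathematical Programming* 60, 53–68.

[2] Barahona, F., Mahjoub, A. R., 1986. On the cut polytope. *Mathematical Programming* 36, 157–173.

[3] Deza, M. M., Laurent, M., 1997. *Geometry of Cuts and Metrics*. Springer.

[4] Chan, S. O., Lee, J. R., Raghavendra, P., Steurer, D., 2016. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM* 63 (4), Article 34.

[5] Conforti, M., Di Summa, M., Faenza, Y., 2020. Balas formulation for the union of polytopes is optimal. *Mathematical Programming* 180, 311–326.

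[6] de Vries, S., Perscheid, B., 2021. A smaller extended formulation for the odd cycle inequalities of the stable set polytope. *Discrete Applied Mathematics* 303, 14–21.

[7] Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., de Wolf, R., 2015. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62 (2), Article 17.

[8] Lee, J. R., Raghavendra, P., Steurer, D., 2015. Lower bounds on the size of semidefinite programming relaxations. *Proceedings of the 47th ACM Symposium on Theory of Computing*, 567–576.

[9] Lovász, L., Schrijver, A., 1991. Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization* 1 (2), 166–190.

[10] Nayak, A., 1999. Optimal lower bounds for quantum automata and random access codes. *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science*, 369–376.

[11] O'Donnell, R., 2014. *Analysis of Boolean Functions*. Cambridge University Press.

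[12] Pelleriti, N., Pokutta, S., 2026. A superquadratic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834.

[13] Rothvoß, T., 2013. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming* 142, 255–268.

[14] Yannakakis, M., 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43, 441–466.
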